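\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[square,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\profile}[1]{\smallskip\noindent\textbf{Profile #1:}}

\begin{document}
\title{Short Proofs of the Menon--Larson Impossibility Theorems\\ for Strategyproof Cake Cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic direct-revelation mechanisms that divide a cake among $n\geq 2$ agents with piecewise constant valuations and allocate every part that some agent desires. Menon and Larson showed that if such a mechanism is strategyproof and makes contiguous allocations, then it cannot guarantee the agents any fixed positive value. We give a proof of about ten lines that treats all $n$ at once and needs only piecewise uniform valuations. We also shorten the proof of their companion theorem, which rules out non-wasteful mechanisms that are $\epsilon_1$-strategyproof and $\epsilon_2$-proportional when $3\epsilon_1+\epsilon_2<\frac1n$. Finally, we refine the two arguments. For non-wasteful mechanisms the constant $3$ improves to $2+\frac{1}{n-1}$, and for contiguous allocations the impossibility holds whenever $\epsilon_1+\epsilon_2<\frac1n$, even for hungry agents.
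\end{abstract}

\section{Introduction}

Suppose that $n$ people have to share a room for a day, and that each of them prefers different hours. An organizer collects their preferences and draws up a schedule. She would like everyone to get a reasonable share, and she would like nobody to profit from lying to her. This is an instance of the cake cutting problem, which goes back to \citet{steinhaus48}. The day is the cake, and her two wishes are fairness and strategyproofness.

\citet{chen13} showed that both wishes can be met for piecewise uniform valuations, and asked about piecewise constant ones. \citet{menon17} gave a negative answer under either of two further requirements: that the mechanism be non-wasteful, or that it give each agent a single interval. Their theorems hold for every number of agents and every positive fairness guarantee, however small. The theorem on contiguous allocations, their partial answer to the question of Chen et al., is our main subject. Its original proof has one construction for two agents and another for three or more, and both follow the order of the pieces from profile to profile.

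Our aim is to prove these theorems in full and as simply as we can. We work in the original model, where mechanisms are deterministic and allocate all cake that at least one agent desires. Our contributions are as follows.

\begin{enumerate}[label={\alph*})]
\item Section~\ref{nwm} treats non-wasteful mechanisms. Here we keep the profiles of \citet[Theorem~1]{menon17} and reduce their calculation to one line.
\begin{enumerate}[label={\arabic*}.]
\item \textit{If $n\geq2$ and $3\epsilon_1+\epsilon_2<\frac1n$, then a non-wasteful mechanism for piecewise constant valuations cannot be both $\epsilon_1$-strategyproof and $\epsilon_2$-proportional.}
\end{enumerate}
The shorter calculation also shows how to replace $3$ by $2+\frac1{n-1}$.

\item Section~\ref{wm} treats contiguous allocations. Our main contribution is a short proof of the first statement below, which implies \citet[Theorem~4]{menon17}. The second statement extends their Proposition~5 from two agents to any number.
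\begin{enumerate}[label={\arabic*}., start=2]
\item \textit{If $n\geq2$ and $\epsilon<\frac1n$, then a mechanism that makes contiguous allocations cannot be both strategyproof and $\epsilon$-proportional, even for piecewise uniform valuations.}
\item \textit{If $n\geq2$ and $\epsilon_1+\epsilon_2<\frac1n$, then a mechanism that makes contiguous allocations cannot be both $\epsilon_1$-strategyproof and $\epsilon_2$-proportional, even for hungry agents with piecewise constant valuations.}
\end{enumerate}
\end{enumerate}

No proof in this paper relies on a result from the literature.

\subsection{Related Work}

Work on incentives in cake cutting uses either direct revelation, as we do, or the Robertson--Webb query model. We discuss the two in turn.

In the direct-revelation model the closest work is that of \citet{menon17}, and our proofs follow their three-profile plan. All but two agents are kept out of the way. One of the two narrows her valuation to a piece she has received, and the other then claims part of that piece by exaggerating its value. The narrowing step appears earlier in the proof of Theorem~7 of \citet{aziz14}. What is new in our main proof is the choice of profiles. Menon and Larson start with two identical agents, and must then determine who holds an end of the cake in each profile. We start with one agent confined to the right half of the cake, which makes the order of the pieces in the first two profiles irrelevant.

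Several other papers prove neighbouring statements. For piecewise constant valuations, \citet{bei17} rule out strategyproof mechanisms that are envy-free and contiguous, or proportional and non-wasteful. \citet{bei18} give a short proof that strategyproofness, envy-freeness and contiguity are incompatible for two agents who each desire an interval $[0,x_i]$. That proof needs undesired cake to be allocated as well, and they note that their statement fails otherwise. \citet{bu23} show that no strategyproof and proportional mechanism exists for two agents, assuming neither contiguity nor non-wastefulness. They use six profiles, and their result extends to guarantees sufficiently close to $\frac12$. For contiguous envy-free mechanisms, \citet{bei23} show that lying can multiply an agent's value by $\Theta(n)$, and \citet{bk26} determine the domains of monotonic preferences on which such a mechanism for two agents can be strategyproof and Pareto-efficient. None of these statements covers every $n$ together with an arbitrarily small guarantee. The original proofs are the only earlier ones that we know for the two theorems in full.

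In the query model, \citet{branzei15} show that a deterministic strategyproof protocol must leave some agent with nothing. Their result does not apply to direct-revelation mechanisms, which see the entire valuations.

\section{Preliminaries}\label{prelims}

The cake is $[0,1]$, a \emph{piece} is a finite union of intervals, and $|X|$ is the length of a piece $X$. We ignore finite sets of points, and say that two pieces \emph{overlap} if their intersection has positive length. A \emph{valuation} is a non-negative density $v$ on $[0,1]$ with integral $1$. We use the corresponding capital letter for values, so that $V(X)=\int_X v(x)\,dx$. An agent \emph{desires} the cake on which her density is positive, and she is \emph{hungry} if she desires all of it.

\subsection{Valuations}

A valuation is \emph{piecewise constant} if it is a step function with finitely many steps. For a piece $S$ of positive length, let $u_S$ be the valuation that equals $1/|S|$ on $S$ and $0$ elsewhere. Thus
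\[
U_S(X)=\frac{|X\cap S|}{|S|}
\]
is the fraction of $S$ that lies in $X$. The valuations $u_S$ are called \emph{piecewise uniform}. We abbreviate $u_{[0,1]}$ to $u$, so an agent with valuation $u$ cares only about length.

\subsection{Properties of mechanisms}

A \emph{mechanism} $\mathcal M$ for a class of valuations maps each profile $(v_1,\dots,v_n)$ of reports from that class to non-overlapping pieces $\mathcal M_i(v_1,\dots,v_n)$, one for each agent $i$. In particular, it is deterministic. As in \citet{menon17}, \emph{we assume throughout that all cake desired by at least one agent, according to the reports, is allocated}. The remaining cake may be allocated or discarded.

A mechanism is \emph{non-wasteful} if desired cake always goes to an agent who desires it. It makes \emph{contiguous allocations} if every agent always receives a single interval.

\begin{definition}[$\epsilon$-proportionality]
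Let $0\leq\epsilon<\frac1n$. We call $\mathcal M$ $\epsilon$-proportional if $V_i(\mathcal M_i(v_1,\dots,v_n))\geq\frac1n-\epsilon$ for every profile and every agent $i$.
\end{definition}

\begin{definition}[$\epsilon$-strategyproofness]
Let $\epsilon\geq0$. We call $\mathcal M$ $\epsilon$-strategyproof if
\[
V_i(\mathcal M_i(v_i',v_{-i}))-V_i(\mathcal M_i(v_i,v_{-i}))\leq\epsilon
\]
for every agent $i$, all valuations $v_i,v_i'$, and all reports $v_{-i}$ of the other agents.
\end{definition}

When $\epsilon=0$ we simply say proportional and strategyproof. All of these properties survive when a mechanism is restricted to a smaller class of valuations. An impossibility for piecewise uniform valuations, or for hungry agents with piecewise constant valuations, therefore implies the same impossibility for all piecewise constant valuations.

In each proof, agents $3,\dots,n$ (if there are any) keep one fixed report, and we describe a profile by listing the reports of agents $1$ and $2$.

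\section{Non-wasteful mechanisms}\label{nwm}

Under a non-wasteful mechanism, an agent keeps the cake that she alone desires, however little value she reports for it. She can thus move almost all of her reported value to the contested cake at no cost. To compute her gain, it is enough to compare the fractions of the contested cake that she receives before and after.

\begin{theorem}[Menon and Larson, Theorem 1]\label{nw}
Let $n\geq2$, and let $\epsilon_1,\epsilon_2\geq0$ satisfy $3\epsilon_1+\epsilon_2<\frac1n$. A deterministic non-wasteful mechanism for $n$ agents with piecewise constant valuations cannot be both $\epsilon_1$-strategyproof and $\epsilon_2$-proportional.
\end{theorem}

\begin{proof}
Suppose that it is both. Put $\alpha=\frac1n-\epsilon_2$ and choose $0<\delta<\alpha-3\epsilon_1$. Let $L=[0,\frac12]$, and let agents $3,\dots,n$ report $u_{[1/2,1]}$.

\profile{1} $(u_L,u_L)$. By non-wastefulness, agents $1$ and $2$ share $L$. One of them, say agent~$2$, receives a part $B$ of $L$ with $U_L(B)\geq\frac12$.

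\profile{2} $(u_L,u_B)$. Agent $2$ could obtain all of $B$ by reporting $u_L$, so she receives value at least $1-\epsilon_1$. Hence the piece $X$ of agent $1$ satisfies $U_B(X)\leq\epsilon_1$.

\profile{3} $(w,u_B)$, where $w=(1-\delta)u_B+\delta u_L$. The piece $Y$ of agent $1$ contains $L\setminus B$, which she alone desires, and satisfies $U_B(Y)\geq W(Y)-\delta\geq\alpha-\delta>3\epsilon_1$.

\smallskip
By reporting $w$ in Profile 2, agent $1$ therefore gains
\begin{equation}\label{gain}
U_L(Y)-U_L(X)\;\geq\;U_L(B)\bigl(U_B(Y)-U_B(X)\bigr)\;>\;\tfrac12\,(3\epsilon_1-\epsilon_1)\;=\;\epsilon_1,
\end{equation}
a contradiction.
\end{proof}

Inequality~\eqref{gain} shows that the constant $3$ comes from the bound $U_L(B)\geq\frac12$. We can do better by starting from a profile in which agent $1$ is treated almost as badly as possible. This refinement is not used elsewhere in the paper.

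\begin{proposition}\label{nwsharp}
Theorem~\ref{nw} remains true if the condition $3\epsilon_1+\epsilon_2<\frac1n$ is replaced by $\bigl(2+\frac1{n-1}\bigr)\epsilon_1+\epsilon_2<\frac1n$.
\end{proposition}

\begin{proof}
Suppose that the mechanism has both properties, and keep $\alpha$, $L$ and the reports of agents $3,\dots,n$ as above. Let $r$ be the infimum of the values received by agents $1$ and $2$, over all profiles in which both desire only cake in $L$. Then $r\geq\alpha$, and Profile 1 shows that $r\leq\frac12$.

Given $0<\delta<\frac12$, take such a profile $(f,g)$ in which one of the two, say agent $1$, receives value less than $r+\delta$. Let $B$ be the part of agent $2$'s piece that agent $1$ desires. By non-wastefulness, $F(B)>1-r-\delta>0$. Let $f_B$ equal $f/F(B)$ on $B$ and $0$ elsewhere.

In the profile $(f,f_B)$, agent $2$ could obtain all of $B$ by reporting $g$, so the piece $X$ of agent $1$ satisfies $F_B(X)\leq\epsilon_1$. In the profile $((1-\delta)f_B+\delta f,\,f_B)$, the piece $Y$ of agent $1$ contains all the cake she desires outside $B$, and $F_B(Y)\geq r-\delta$ by the definition of $r$. As in~\eqref{gain},
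\[
\epsilon_1\;\geq\;F(Y)-F(X)\;\geq\;F(B)\,(r-\delta-\epsilon_1).
\]
If $r>\epsilon_1$, letting $\delta\to0$ gives $\epsilon_1\geq(1-r)(r-\epsilon_1)$. This inequality is trivial if $r\leq\epsilon_1$. Rearranging it, we obtain
\[
\epsilon_1\;\geq\;\frac{r(1-r)}{2-r}\;\geq\;\frac{\alpha(1-\alpha)}{2-\alpha}\;\geq\;\frac{n-1}{2n-1}\,\alpha,
\]
where the second step uses $\alpha\leq r\leq\frac12$ and the third uses $\alpha\leq\frac1n$. Hence $\bigl(2+\frac1{n-1}\bigr)\epsilon_1\geq\frac1n-\epsilon_2$, a contradiction.
\end{proof}

\section{Replacing non-wastefulness by contiguity}\label{wm}

We now allow a mechanism to give cake to an agent who does not desire it, but require every piece to be an interval. The difficulty is that the mechanism may rearrange the pieces whenever a report changes. The following observation lets us disregard this. If one agent holds an interval $[a,b]$ in the right half of the cake, then every other agent has length at most $a$, \emph{on whichever side of $[a,b]$ her piece lies}. It remains only to find a report that earns a length greater than $a$.

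\begin{theorem}\label{main}
Let $n\geq2$ and $0\leq\epsilon<\frac1n$. A deterministic mechanism for $n$ agents with piecewise uniform valuations that allocates all desired cake and makes contiguous allocations cannot be both strategyproof and $\epsilon$-proportional. Consequently, the same holds for piecewise constant valuations, which is Theorem~4 of \citet{menon17}.
\end{theorem}

\begin{proof}
Suppose that it is both. Put $\alpha=\frac1n-\epsilon>0$, and let agents $3,\dots,n$ report $u_{[3/4,1]}$.

\profile{1} $(u,u_{[1/2,3/4]})$. Agent $2$ receives positive value, so her piece contains an interval $[a,b]$ with $\frac12\leq a<b\leq\frac34$.

\profile{2} $(u,u_{[a,b]})$. Agent $2$ receives all of $[a,b]$, since she could obtain it with her previous report. The interval of agent $1$ thus lies in $[0,a]$ or in $[b,1]$, and so has length at most $a$.

\profile{3} $(u_S,u_{[a,b]})$, where $S=[0,\alpha\delta]\cup[a,a+\delta]$ and $\delta=\alpha(b-a)$. Under $u_S$, the interval $[0,\alpha\delta]$ is worth only $\frac{\alpha}{1+\alpha}<\alpha$, so the piece of agent $1$ has an interior point $p$ with $a<p<a+\delta$. Every other agent values $[0,p]$ at less than $\alpha$, so every other piece lies to the right of $p$. Hence $[0,\alpha\delta]$, which is desired and must be allocated, goes to agent $1$. By contiguity, her piece contains $[0,p]$.

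\smallskip
Since $p>a$, agent $1$ gains by reporting $u_S$ in Profile 2, a contradiction.
\end{proof}

For two agents, \citet[Proposition~5]{menon17} prove more than their Theorem~4 requires: they allow approximate strategyproofness and use only hungry agents. The next proposition recovers that statement and extends it to every $n$. To make the gain large, we use their idea of placing an agent's value at the two ends of her piece.

\begin{proposition}\label{hungry}
Let $n\geq2$, and let $\epsilon_1,\epsilon_2\geq0$ satisfy $\epsilon_1+\epsilon_2<\frac1n$. A deterministic mechanism for $n$ hungry agents with piecewise constant valuations that allocates the whole cake and makes contiguous allocations cannot be both $\epsilon_1$-strategyproof and $\epsilon_2$-proportional.
\end{proposition}

\begin{proof}
Suppose that it is both. Put $\alpha=\frac1n-\epsilon_2$ and choose $\delta>0$ with $\epsilon_1+3\delta<\alpha$. For an interval $I$, let $h_I=(1-\delta)u_I+\delta u$. The piece of an agent who reports $h_I$ overlaps $I$, because the rest of the cake is worth at most $\delta<\alpha$ under $h_I$. Let agents $3,\dots,n$ report $h_{[1-\delta,1]}$. An agent who reports $u$ receives length at least $\alpha>\delta$, so her piece lies to the left of all of theirs.

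\profile{1} $(u,u)$. Agents $1$ and $2$ hold the two leftmost pieces. After renaming them if necessary, agent $1$ has $[0,a]$ and agent $2$ has $[a,b]$, where $a\geq\alpha$ and $b-a\geq\alpha$.

\profile{2} $(u,v)$, where $\beta=\epsilon_1+2\delta$ and
\[
v=\beta\,u_{[a,a+\delta]}+(1-\beta-\delta)\,u_{[b-\delta,b]}+\delta u.
\]
Since $\beta+\delta<\alpha\leq\frac12$, each of $[a,a+\delta]$ and $[b-\delta,b]$ is worth at least $\beta$ under $v$. Agent $2$ could obtain $[a,b]$ by reporting $u$, so she receives value at least $1-\delta-\epsilon_1>1-\beta$. Her piece therefore overlaps both of these intervals. If it were the leftmost piece, it would contain $[0,b-\delta]$, and she would gain at least $a-\delta>\epsilon_1$ by reporting $v$ in Profile 1. As agents $3,\dots,n$ are to the right of agent $1$, the leftmost piece belongs to agent $1$. Its length is at most $a+\delta$.

\profile{3} $(h_I,v)$, where $I=[b-2\delta,b-\delta]$. The piece of agent $1$ has an interior point $p$ with $b-2\delta<p<b-\delta$. Agent $2$ values $[0,p]$ at no more than $\beta+\delta<\alpha$, and agents $3,\dots,n$ value it at no more than $\delta$. All their pieces thus lie to the right of $p$, and the piece of agent $1$ contains $[0,p]$.

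\smallskip
By reporting $h_I$ in Profile 2, agent $1$ gains at least $p-(a+\delta)>b-a-3\delta\geq\alpha-3\delta>\epsilon_1$, a contradiction.
\end{proof}

\section{Discussion}

The proofs of Theorems~\ref{nw} and~\ref{main} each use three profiles and two incentive constraints, but they need different valuations. Theorem~\ref{nw} uses a density with two positive levels, and it is false for piecewise uniform valuations because of the mechanism of \citet{chen13}. Theorem~\ref{main} uses only valuations that are uniform on one or two intervals. So on the very domain where that mechanism is strategyproof, proportional and Pareto-efficient, asking for contiguous pieces rules out every positive guarantee, as long as all desired cake is allocated.

Two questions are not settled by our arguments. The first is whether a strategyproof mechanism with contiguous allocations can guarantee some positive value if it may discard desired cake. The proof of Theorem~\ref{main} uses the assumption that it may not exactly once, to give $[0,\alpha\delta]$ to agent~$1$. The second, raised by \citet{menon17}, is how small $\epsilon$ can be for a non-wasteful, proportional and $\epsilon$-strategyproof mechanism for piecewise constant valuations. Proposition~\ref{nwsharp} gives the lower bound $\frac{n-1}{n(2n-1)}$, which exceeds their bound of $\frac1{3n}$ for $n\geq3$. We do not know whether it is tight.

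\end{document}
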